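\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\ent}{ent}

\title{A Subquadratic Expected-Time Approach for the Entropy of Haar Version Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evidence that a set of modified-Haar coefficients gives about a Boolean
function is measured by the number $k$ of functions sharing those
coefficients, and is reported as the entropy $\log_2 k$.  Thornton recently
gave a tree recursion that computes $k$ in $\tO(N^2)$ bit operations for a
truth table of size $N$.  Running it in floating point does not remove the
quadratic cost.  This paper does so for the entropy.  For every coefficient
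set and all observed values, a Las Vegas algorithm returns $k$ to relative
error $2^{-b}$ in expected time $O(N^{1.921})+\tO(N^{3/2}b)$.  The error
bound holds on every run, and the time is truly subquadratic for
$b\le N^{1/2-\varepsilon}$.  The exact count follows in expected time
$O(N^{1.921})+\tO(N\log(2+k))$; when $k$ has $\Theta(N)$ digits, the bound
for obtaining all of them is not improved.  If $q$ coefficients of a
uniformly random function are requested by any adaptive strategy, a
deterministic algorithm reaches the same precision with probability at least
$1-2^{-b}$ in time $\tO(b\min\{N,\sqrt{Nqb}\})$.  Finally, Haar constraints
on $M^{1+o(1)}$ cells can store any sequence of $M$ integers in $[0,M]$.  It
follows that approximating the counts for all values of the global
coefficient is as hard as $(\max,+)$ convolution of such sequences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

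\IEEEPARstart{A}{} count and its logarithm can have different costs.  Suppose
that some spectral coefficients of a hidden Boolean function have been
observed.  The functions that agree with the observations form the
\emph{version space}.  Its size may have as many digits as the truth table has
cells, while the analyst reports only its entropy, to some chosen precision.
It is natural to ask whether that figure can be obtained, with a guarantee,
for less than the price of the count.

For modified-Haar coefficients the counting problem was posed by Thornton,
Drechsler and G\"unther~\cite{tdg} and solved by
Thornton~\cite[Theorem~1]{thornton}.  His recursion accepts an arbitrary
coefficient set and takes $\tO(N^2)$ bit operations, where $N=2^n$ is the size
of the truth table.  We know of no better worst-case bound for the count, or
even for a factor-two approximation of it.

\subsection{The Obstacle to Rounding}

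The recursion convolves vectors of length about $N$ whose nonzero entries range
from $1$ to about $2^N$.  A fast Fourier transform at low precision keeps the
large entries and destroys the small ones.  That is not acceptable, since a
coefficient higher in the tree may reject every large entry and leave the
small ones as the whole answer.  Convolving entry by entry in floating point
keeps them all, but needs $N^2$ products.  Either route is quadratic.  What is
needed is a fast convolution with small \emph{relative} error in \emph{every}
entry.

\subsection{Three Results}

Write $k(C)$ for the size of the version space of an observation set $C$.

The first result concerns \textbf{arbitrary observations} and is the main
one.  Theorem~\ref{thm:main} computes $k(C)$ to relative error $2^{-b}$ in
expected time $O(N^{1.921})+\tO(N^{3/2}b)$, with no hypothesis on $C$.
Randomness affects the running time and never the guarantee.  Thus the entropy
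to $N^{0.42}$ binary places costs $O(N^{1.921})$.
Corollary~\ref{cor:exact} gives the exact count in truly subquadratic expected
time whenever the entropy is at most $N^{1-\varepsilon}$ for a fixed
$\varepsilon>0$.

The second concerns \textbf{typical observations}.  When the hidden function
is drawn from the uniform prior of~\cite{tdg,thornton},
Theorem~\ref{thm:typ} reaches logarithmic precision, with high probability,
in time $\tO(\sqrt{Nq})$ after $q$ adaptively chosen coefficients.

The third is a \textbf{barrier}.  Theorem~\ref{thm:univ} shows that the
vectors in the recursion can hold arbitrary sequences of nearly full length
and range.  By Corollary~\ref{cor:hard}, an algorithm that approximates the
whole vector at the root, as ours does, solves $(\max,+)$ convolution with
linearly bounded entries in essentially the same time.

Section~\ref{sec:haar} fixes notation and reviews earlier work.
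Sections~\ref{sec:worst}--\ref{sec:univ} prove the three results, and
Section~\ref{sec:disc} states what they leave open.

\section{The Haar Version Space}
\label{sec:haar}

\subsection{The Block Tree}

Place the $N=2^n$ cells of a truth table, $n\ge1$, at the leaves of a complete
binary tree.  The cells below a node form its \emph{block}, and the
\emph{weight} of a filled block is its number of ones.  In the usual $\pm1$
encoding, the global coefficient is $H_0=N-2w$, where $w$ is the total weight.
The coefficient at an internal node is $2(w_R-w_L)$, where $w_L$ and $w_R$ are
the weights of its children.  An observation set $C$ prescribes the values of
some of these coefficients, and $k(C)$ counts the truth tables that have them.
A node whose coefficient is prescribed is \emph{conditioned}.

Time means bit operations on a random-access machine, and $\tO$ hides factors
polylogarithmic in the size and precision parameters.  Logarithms are binary.
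A \emph{Las Vegas} algorithm is randomized and always correct.  We use the
standard fact that two integer polynomials of degree $d$ with $B$-bit
coefficients can be multiplied in time $\tO(dB)$.

\subsection{The Previous Method}

The \emph{census} $g_v(w)$ of a node $v$ counts the fillings of its block that
have weight $w$ and satisfy the conditions at $v$ and below.  A leaf has
$g(0)=g(1)=1$.  In terms of weights, the recursion of~\cite{thornton} is
\begin{equation}
\label{eq:free}
g_v(w)=\sum_{i+j=w}g_L(i)\,g_R(j)
\end{equation}
at an unconditioned node, and
\begin{equation}
\label{eq:cond}
g_v(2j+e)=g_L(j+e)\,g_R(j)
\end{equation}
at a node that prescribes $w_L-w_R=e$, all other entries being zero.  The
count $k(C)$ is one entry of the root census if $H_0$ is prescribed, and the
sum of its entries otherwise.  A prescribed value of impossible parity or
magnitude gives $k(C)=0$.  The census of a block of $m$ cells can occupy
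$\Theta(m^2)$ bits, which is the source of the quadratic bound.

\subsection{Lineage of the Tools}

Accurate convolution of numbers of widely varying size has been studied under
shape assumptions.  Stable polynomial multiplication~\cite{vdh,bui} serves
sequences whose logarithms stay near a concave function.  Feng and
Jin~\cite{fengjin} treat monotone sequences in their work on counting knapsack
solutions, building on Chi, Duan, Xie and Zhang~\cite{cdxz}.  We borrow their
separation of each number into an exponent and a mantissa.  Haar censuses need
not have either shape, as Section~\ref{sec:univ} shows.

Alman and Vassilevska Williams~\cite{avw} gave the first truly subquadratic
algorithms for 3SUM and for unrestricted $(\max,+)$ convolution.  Chan,
Itakura, Ma and Yu~\cite{cimy} then reduced 3SUM to selected entries of a
subset convolution, and~\cite{s1921} brought that approach to
$O(n^{1.921})$.  The search in Section~\ref{sec:details} follows this
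approach, and its exponent is theirs.  We give a full proof because we need
weighted sums over all solutions, where the 3SUM problem asks only for one
solution.

Counting is known to reduce to detection for these problems~\cite{cvx}, at a
loss in the exponent.  We instead compute the sums modulo a hash and subtract
the false matches.  Kasliwal, Polak and Sharma~\cite{kps} use that device
after quadratic preprocessing, and Fischer and
Schmidt~\cite[Appendix~A]{fs} made the preprocessing subquadratic with a much
smaller saving than that of 3SUM.  The step added here is to list the false
matches at the full speed of the search, however many true matches surround
them.  It uses second-moment tests of the kind found in sparse
convolution~\cite{bfn}.

\section{Result I: Arbitrary Observations}
\label{sec:worst}

Throughout this section $\alpha=1.92095$.

\subsection{The Convolution, Split by Magnitude}

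The basic operation is a convolution in which every entry carries a label, and
only the products whose labels have a requested sum are retained.

\begin{lemma}[Labelled convolution]
\label{lem:label}
For $0\le i,j<m$ and $0\le s\le 2m-2$, let $a_i,a'_j$ be nonnegative integers
of at most $B$ bits, and let $\phi(i),\psi(j),\eta(s)$ be integers of absolute
value at most $4m$.  A Las Vegas algorithm computes all the sums
\[
c_s=\sum_{\substack{i+j=s\\ \phi(i)+\psi(j)=\eta(s)}}a_i\,a'_j
\]
exactly, in expected time $\tO(m^{\alpha}+m^{3/2}B)$.
\end{lemma}

The proof occupies Sections~\ref{sec:details} and~\ref{sec:cost}.  We first
show how it is used.  A \emph{$B$-bit float} is a nonnegative integer whose
binary digits after the leading $B$ are zero, stored as a mantissa and an
exponent.  Rounding an integer down to a $B$-bit float loses less than a
fraction $2^{1-B}$ of it.

\begin{lemma}[Relative error in every entry]
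\label{lem:float}
Let $x$ and $y$ be vectors of $m$ $B$-bit floats, all smaller than $2^m$, and
let $z$ be their convolution.  A Las Vegas algorithm with expected time
$\tO(m^{\alpha}+m^{3/2}B)$ returns $B$-bit floats $\tilde z_s$ such that
\[
\bigl(1-(m+2)2^{-B}\bigr)z_s\le\tilde z_s\le z_s\quad\text{for all } s.
\]
\end{lemma}

\begin{IEEEproof}
For $x_i\ne0$ put $\phi(i)=\lfloor(\log x_i)/B\rfloor$.  Then
$x_i=a_i2^{B(\phi(i)-1)}$ for an integer $a_i<2^{2B}$.  For $x_i=0$ put
$a_i=\phi(i)=0$.  Define $\psi$ and $a'$ from $y$ in the same way.  When
$z_s>0$, let $\mu(s)$ be the largest value of $\phi(i)+\psi(j)$ over the pairs
with $i+j=s$ and $x_iy_j\ne0$.

We find $\mu$ by the standard scaling method.  Let $\mu_\ell$ be the same
maximum for the labels $\lfloor\phi/2^\ell\rfloor$ and
$\lfloor\psi/2^\ell\rfloor$.  Give nonzero entries the value $1$ and zero
entries the value $0$.  When $2^\ell>m$ all labels vanish, and one call to
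Lemma~\ref{lem:label} identifies the $s$ with $z_s>0$; for these
$\mu_\ell(s)=0$.  In general
$\mu_\ell(s)-2\mu_{\ell+1}(s)\in\{0,1,2\}$.  Three calls test the three
candidates for all $s$ at once, and the largest candidate with a positive sum
is $\mu_\ell(s)$.  After $O(\log m)$ calls we have $\mu=\mu_0$.

Now call Lemma~\ref{lem:label} on $a$ and $a'$ with $\eta=\mu$, $\mu-1$ and
$\mu-2$, taking $\eta(s)=0$ where $z_s=0$.  The results give the exact
contribution to $z_s$ of all pairs with $\phi(i)+\psi(j)\ge\mu(s)-2$, as an
$O(B+\log m)$-bit integer times a power of two.  Every other product is less
than $2^{B(\mu(s)-1)}$, whereas $z_s\ge2^{B\mu(s)}$.  Omitting those products
loses at most a fraction $m2^{-B}$, and the final rounding loses at most
$2^{1-B}$.
\end{IEEEproof}

\subsection{The Rounded Recursion}

The recursion never subtracts, so relative errors in its entries can only
accumulate.  They cannot be magnified by a later condition.

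\begin{theorem}[Certified entropy for arbitrary coefficient sets]
\label{thm:main}
There is a Las Vegas algorithm that, given any observation set $C$ on $N$
cells and an integer $1\le b\le N$, returns a float $\tilde k$ with
\[
(1-2^{-b})\,k(C)\le\tilde k\le k(C)
\]
in expected time $O(N^{1.921})+\tO(N^{3/2}b)$.  It returns every entry of
every census with the same guarantee.  In particular $\tilde k=0$ exactly when
$k(C)=0$, and otherwise $0\le\log k(C)-\log\tilde k\le2^{1-b}$.
\end{theorem}

\begin{IEEEproof}
Put $B=b+2n+2$ and $\epsilon=(N+3)2^{-B}$.  Carry the censuses as vectors of
$B$-bit floats.  Evaluate~\eqref{eq:free} by Lemma~\ref{lem:float},
and~\eqref{eq:cond} by multiplying and rounding down.  Either step loses at
most a fraction $\epsilon$ of each entry.  Both formulas are bilinear with
nonnegative coefficients, so induction gives
\[
(1-\epsilon)^{m-1}g_v(w)\le\tilde g_v(w)\le g_v(w)
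\]
at a node with $m$ cells.  If the sum of the root census is required, it is the
middle entry of one more convolution, with the all-ones vector of length
$N+1$.  The total relative loss is at most
$N\epsilon\le3N^22^{-B}\le2^{-b}$.  The bound on the logarithm follows from
$-\log(1-x)\le2x$ for $0\le x\le1/2$.

There are $N/m$ nodes with $m$ cells.  Summing
$(N/m)\,\tO(m^\alpha+m^{3/2}B)$ over the levels gives
$\tO(N^\alpha+N^{3/2}b)$, and $\alpha<1.921$.
\end{IEEEproof}

\begin{corollary}[Exact counts]
\label{cor:exact}
For every $C$, a Las Vegas algorithm computes $k(C)$ exactly in expected time
$O(N^{1.921})+\tO(N\log(2+k(C)))$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:main} with $b=1$ supplies an integer $B=O(\log(2+k(C)))$
with $k(C)<2^B$.  Run~\eqref{eq:free} and~\eqref{eq:cond} modulo $2^B$, at a
cost of $\tO(mB)$ for a node with $m$ cells.
\end{IEEEproof}

\subsection{Listing the False Matches}
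\label{sec:details}

We turn to Lemma~\ref{lem:label}.  Bounded $m$ can be handled directly, so
assume that $m$ exceeds a suitable constant.  Call the pairs with $i+j=s$
\emph{diagonal} $s$, and define the \emph{defect} of a pair by
\[
\Delta(i,j)=\phi(i)+\psi(j)-\eta(i+j).
\]
The pairs to be summed are those with defect zero.  Given a prime $p$, a pair
is a \emph{false match} if its defect is a nonzero multiple of $p$.  True
matches may number $\Theta(m^2)$ and cannot be listed.  False matches are rare
for a random $p$, and this subsection finds them.

Let $\ent$ be the binary entropy function.  We use the standard bounds
$\binom dj\ge2^{d\ent(j/d)}/(d+1)$ and, for $j\le d/2$,
$\sum_{i\le j}\binom di\le2^{d\ent(j/d)}$.  Put
\[
\sigma=7\ent(1/7)=4.141709\ldots,
\]
and let $t$ be the largest integer with $2^{\sigma t}\le m$.  Fix a prime
$p\in[t2^t,2t2^t]$, and let $\Gamma=\Z_{2m-1}\times\Z_p$, a group of odd
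order.  A diagonal is \emph{light} if it holds at most $L=mt/2^{t+2}$ false
matches.  Since $|\Gamma|\ge mt2^t$,
\begin{equation}
\label{eq:load}
4^tL/|\Gamma|\le1/4.
\end{equation}
Let $\Lambda$ be the number of ordered pairs of disjoint $t$-subsets of
$[14t]=\{1,\dots,14t\}$.  Then
$\Lambda=\binom{14t}{t}\binom{13t}{t}=\binom{14t}{2t}\binom{2t}{t}$, and the
bounds above give
\begin{equation}
\label{eq:lambda}
\Omega(t^{-4})\le\Lambda/|\Gamma|^2\le t^{-2}.
\end{equation}

\paragraph{One trial}
Choose $u,u',r_1,\dots,r_{14t}\in\Gamma$ independently and uniformly, and
write $r(I)=\sum_{e\in I}r_e$.  A $t$-subset $I$ \emph{names $i$ on the left}
if $u+r(I)=(i,\phi(i))$ in $\Gamma$.  A $t$-subset $J$ \emph{names $j$ on the
right} if $u'+r(J)=(j,\psi(j))$.  A $2t$-subset $Q$ is a \emph{query for $s$}
if $u+u'+r(Q)=(s,\eta(s))$.  In each case the first coordinate determines the
index.

A \emph{term} of such a query is a $t$-subset $I\subseteq Q$ such that $I$
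names some $i$ on the left and $Q\setminus I$ names some $j$ on the right.
Adding the two equations shows that $i+j=s$ and $p\mid\Delta(i,j)$.  Thus each
term is either a true or a false match on diagonal $s$.  For every query the
trial computes
\begin{equation}
\label{eq:moments}
D_0=\sum_{\text{terms}}\Delta(i,j)^2,\qquad
D_1=\sum_{\text{terms}}i\,\Delta(i,j)^2 .
\end{equation}
If $D_0>0$ and $i=D_1/D_0$ is an integer, it tests the pair $(i,s-i)$
directly, and reports it if it is a false match.

True matches contribute nothing to~\eqref{eq:moments}.  A query with exactly
one false term therefore reveals that term, regardless of how many true terms
it has.

\begin{lemma}[Detection]
\label{lem:detect}
A trial reports any fixed false match on a light diagonal with probability
$\Omega(t^{-4})$.
\end{lemma}

\begin{IEEEproof}
Let the false match be $(i,j)$, on diagonal $s$.  An ordered pair $(I,J)$ of
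disjoint $t$-subsets is a \emph{hit} if $I$ names $i$ on the left and $J$
names $j$ on the right.  This has probability $|\Gamma|^{-2}$.  Condition on
$(I,J)$ being a hit.  The condition only determines $u$ and $u'$ from $r$, so
$r$ remains uniform.  Moreover $Q=I\cup J$ is a query for $s$.

First we bound the chance of another false term in $Q$.  For a $t$-subset
$I'\subseteq Q$ other than $I$, the element $u+r(I')$ is uniform in $\Gamma$,
because $r(I')-r(I)$ is.  At most $L$ of its values make $I'$ a false term.
By~\eqref{eq:load}, another false term exists with probability at most $1/4$.

Next we bound the chance of another hit.  The pair $(I',J')\ne(I,J)$ is a hit
exactly when $r(I')=r(I)$ and $r(J')=r(J)$.  Consider the vectors
$\xi=\mathbf 1_{I'}-\mathbf 1_I$ and $\zeta=\mathbf 1_{J'}-\mathbf 1_J$, whose
entries lie in $\{0,\pm1\}$.  If they are linearly independent over the
rationals, they have a $2\times2$ minor equal to $\pm1$ or $\pm2$.  Since
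$|\Gamma|$ is odd, the probability of a hit is then $|\Gamma|^{-2}$.

If they are dependent, the probability is at most $|\Gamma|^{-1}$, and one of
them is zero or $\xi=\pm\zeta$.  The case $\xi=\zeta\ne0$ would put an element
in both $I'$ and $J'$.  The remaining cases are $I'=I$, $J'=J$ and
$I'\cup J'=Q$, which cover at most $2\binom{13t}{t}+4^t$ pairs.  As
$\binom{13t}{t}\le\sqrt\Lambda$, another hit occurs with probability at most
\[
\frac{\Lambda}{|\Gamma|^2}+\frac{2\sqrt\Lambda+4^t}{|\Gamma|}=O(1/t)\le\frac14 .
\]

Hence, with probability at least $|\Gamma|^{-2}/2$, the pair $(I,J)$ is the
only hit and $I$ is the only false term of $Q$.  In that event $(i,j)$ is
reported.  These events are disjoint for distinct $(I,J)$, so summing over the
$\Lambda$ pairs and applying~\eqref{eq:lambda} completes the proof.
\end{IEEEproof}

\subsection{Cost and Certification}
\label{sec:cost}

There are $m^2$ subsets of size $2t$, up to logarithmic factors, but only a
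fraction $1/p$ of them are queries.  The saving comes from working with the
queries and their subsets alone.

\begin{lemma}[Cost of a trial]
\label{lem:trial}
A trial takes expected time $\tO(m^\alpha)$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal Q$ be the family of queries.  For each $2t$-subset $Q$ the
element $u+u'+r(Q)$ is uniform, and $2m-1$ of its values make $Q$ a query.
Hence
\[
\E|\mathcal Q|=\binom{14t}{2t}\Big/p\le2^{(2\sigma-1)t}\le2^{7.2835t}.
\]

To list $\mathcal Q$, tabulate the subsets of the first $11t$ positions that
have size at most $2t$, sorted by size and by $r$.  There are at most
$2^{11\ent(2/11)t}\le2^{7.53t}$ of them.  For each $s$ and each subset of the
last $3t$ positions, look up all table entries that complete it to a query
for $s$.  This takes $O(m2^{3t})=O(2^{7.15t})$ lookups, and each entry
retrieved gives a new query.

Let $\mathcal D$ be the family of all subsets of queries.  It can be generated
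level by level in time $\tO(|\mathcal D|)$.  Bound its members of size at most
$1.8756t$ by the number of all such subsets of $[14t]$, and its larger members
query by query.  Since
\[
14\ent(1.8756/14)<7.9553,\qquad 2\ent(0.0622)<0.6723,
\]
we obtain
\begin{equation}
\label{eq:down}
\E|\mathcal D|\le2^{7.9553t}+2^{0.6723t}\,\E|\mathcal Q|=O(2^{7.956t}).
\end{equation}

It remains to evaluate~\eqref{eq:moments}.  The value $\eta(s)$ is fixed
within a query.  Expanding $\Delta^2$ therefore reduces $D_0$ and $D_1$ to a
constant number of sums
\[
\sum_{I\subseteq Q}F(I)\,F'(Q\setminus I).
\]
Here $F(I)$ is a fixed monomial in $i$ and $\phi(i)$ if $I$ names $i$ on the
left, and is zero otherwise.  Likewise $F'(J)$ is a fixed power of $\psi(j)$
if $J$ names $j$ on the right, and is zero otherwise.

We evaluate these by trimmed M\"obius inversion~\cite{bhkk}, as
in~\cite{cimy}.  Put $\hat F(X)=\sum_{I\subseteq X}F(I)$.
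Inclusion--exclusion gives
\[
\sum_{X\subseteq Q}(-1)^{|Q\setminus X|}\hat F(X)\hat F'(X)
=\sum_{I\cup J=Q}F(I)F'(J).
\]
The right side is the desired sum, because two $t$-sets covering a $2t$-set
are disjoint.  The transform $\hat F$ is computed in $14t$ passes, where pass
$e$ adds the value at $X\setminus\{e\}$ to the value at $X$ for every
$X\ni e$.  The alternating sum is computed by the same passes with
subtraction.  No pass leaves $\mathcal D$, and all integers have $O(\log m)$
bits, so the time is $\tO(|\mathcal D|)$.  Finally $7.956<\alpha\sigma$,
so~\eqref{eq:down} is $O(m^\alpha)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:label}]
For a modulus $P$, the sum of $a_ia'_j$ over the pairs on diagonal $s$ with
$P\mid\Delta(i,j)$ is the coefficient of $X^sY^{\eta(s)}$ in
\begin{equation}
\label{eq:fft}
\Bigl(\sum_ia_iX^iY^{\phi(i)}\Bigr)\Bigl(\sum_ja'_jX^jY^{\psi(j)}\Bigr)
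\bmod(Y^P-1),
\end{equation}
with exponents of $Y$ read modulo $P$.  One polynomial multiplication gives
these sums for all $s$ in time $\tO(mPB)$.

The algorithm proceeds in independent rounds.  A round has four steps.
\begin{enumerate}
\item Choose independent uniform primes $p\in[t2^t,2t2^t]$ and
$p'\in[\sqrt m/2^t,\,2\sqrt m/2^t]$.  The ranges are disjoint because
$\sigma>4$.
\item Run $t^6$ trials with $p$, and keep the reported false matches without
repetition.
\item For every $s$, compute the sum of $\Delta^2$ over all pairs on diagonal
$s$ with $p\mid\Delta$.  After expanding the square, this takes a constant
number of products like~\eqref{eq:fft} with $P=p$.  Call the diagonal
\emph{complete} if this sum equals the sum of $\Delta^2$ over its listed pairs.
\item Evaluate~\eqref{eq:fft} with $P=pp'$.  On each complete diagonal,
subtract $a_ia'_j$ for every listed pair with $p'\mid\Delta(i,j)$, and record
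the result as $c_s$.
\end{enumerate}
The algorithm stops once every $c_s$ has been recorded.

Each false match contributes a positive amount in step~3.  A diagonal is
therefore complete exactly when all its false matches are listed.  On such a
diagonal, step~4 removes precisely the pairs whose defect is a nonzero
multiple of $pp'$.  Every recorded value is correct.

A nonzero defect has size $O(m)$, so it has $O(1)$ prime factors in either
range.  By the prime number theorem it is divisible by $p$ with probability
$O(2^{-t})$, and independently by $p'$ with probability $O(t2^t/\sqrt m)$.
A fixed diagonal thus holds $O(m/2^t)$ false matches in expectation.  By
Markov's inequality it is light with probability $1-O(1/t)$.  If it is light,
Lemma~\ref{lem:detect} shows that step~2 misses one of its false matches with
probability at most $m\exp(-\Omega(t^2))=o(1)$.  So each diagonal is complete
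with probability at least $1/2$ in each round, and the expected number of
rounds is $O(\log m)$.

Step~2 takes expected time $\tO(m^\alpha)$, which also covers step~3 and the
scan of the list in step~4.  Since $pp'=O(t\sqrt m)$, the product in step~4
takes time $\tO(m^{3/2}B)$.  The expected number of subtractions is
$O(m^2\cdot t/\sqrt m)$, at a cost of $\tO(B)$ each.  Multiplying by the
expected number of rounds, by Wald's identity, gives the stated bound.
\end{IEEEproof}

The long integers appear only in step~4.  This is why the precision $b$ in
Theorem~\ref{thm:main} multiplies $N^{3/2}$ and not the cost of the search.

\section{Result II: Typical Observations}
\label{sec:typ}

Under the uniform prior, the small entries of a census are seldom the ones
that matter.  This remains true when each coefficient is chosen in the light
of the earlier answers, as in the greedy ordering of~\cite{thornton}.

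\begin{theorem}[Uniform prior, adaptive queries]
\label{thm:typ}
Let $1\le b,q\le N$.  There is a deterministic algorithm that, given a list
$C$ of at most $q$ observations, returns $\tilde k\le k(C)$ in time
$\tO(b\min\{N,\sqrt{Nqb}\})$.  If $C$ is obtained by any adaptive strategy
that queries coefficients of a uniformly random function $f$, then
$\tilde k\ge(1-2^{-b})k(C)$ with probability at least $1-2^{-b}$.
\end{theorem}

\begin{IEEEproof}
Put $B=2b+2n+2$.  At a node $v$ with $m$ cells, apply~\eqref{eq:free}
or~\eqref{eq:cond} exactly to the stored vectors of the children, obtaining
$g'_v$.  Discard the entries outside the \emph{window}
$|w-m/2|\le\sqrt{mB}$.  Unless $g'_v=0$, round the others down to multiples of
$2^{e}$, where $e=\lfloor\log\max_wg'_v(w)\rfloor-B$.  Store the result as
$\tilde g_v$.  Clearly $\tilde g_v\le g'_v\le g_v$.

A stored vector has $O(\min\{m,\sqrt{mB}\})$ entries of $O(B)$ bits and one
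common exponent.  All blocks of size $m$ that contain no condition share one
vector, and at most $\min\{q,N/m\}$ blocks of that size contain a condition.
Since $\min\{q,N/m\}\sqrt m\le\sqrt{Nq}$, the time bound follows.

For the error, fix any random choices of the strategy.  Let $Z_v=\sum_wg_v(w)$,
and let $w_v(f)$ be the weight of $f$ on the block of $v$.  The loss
$\ell_v(w)=g'_v(w)-\tilde g_v(w)$ is always at most $g_v(w)$, and is at most
$2^{-B}Z_v$ inside the window.

Let $o_v(w)$ be the coefficient of $g_v(w)$ in the exact expression for
$k(C)$.  Then $g_v(w)o_v(w)$ counts the members of the version space that have
weight $w$ on this block.  Switch on the roundings one node at a time, from
the leaves upward.  Earlier roundings only decrease these coefficients, so
\[
k(C)-\tilde k\le\sum_v\sum_w\ell_v(w)\,o_v(w).
\]
Given the transcript, $f$ is uniform on the version space.  Dividing by $k(C)$
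and taking expectations gives
\begin{equation}
\label{eq:typ}
\E\Bigl[1-\frac{\tilde k}{k(C)}\Bigr]\le\sum_v
\Bigl(2\mathrm{e}^{-2B}+2^{-B}\,\E\frac{Z_v}{g_v(w_v(f))}\Bigr),
\end{equation}
where the sum is over internal nodes.  The first term is Hoeffding's bound on
the probability that $w_v(f)$ falls outside the window.

We claim that the last expectation is at most $m+1$.  Fix the cells outside
the block and a weight $w$.  Every coefficient not at or below $v$ depends on
the block only through its weight.  Run the strategy on an arbitrary filling
of the block, answering those coefficients as though its weight were $w$, and
stopping if the history becomes impossible.  This defines a decision tree on
the $2^m$ fillings.

Each leaf of this decision tree is a set of conditions at or below $v$.  It is
reached by exactly the $Z_v$ fillings that satisfy them, of which $g_v(w)$
have weight $w$.  On fillings of weight $w$ the simulation is faithful.  The
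sum of $Z_v/g_v(w)$ over those fillings is therefore at most the sum of $Z_v$
over the leaves, which is $2^m$.  Summing over the $m+1$ weights and dividing
by $2^m$ proves the claim.

Thus~\eqref{eq:typ} is at most $N(N+3)2^{-B}\le2^{-2b}$, and Markov's
inequality finishes the proof.
\end{IEEEproof}

\section{Result III: What a Census Can Store}
\label{sec:univ}

Censuses are built from binomial coefficients by only two operations, and one
might hope that they retain enough shape for a much simpler algorithm.  This
section shows that they need not.

\subsection{Building Blocks}

Let $m\ge2$ be a power of two.  A nonzero polynomial $P(y)$ \emph{fits in $m$}
if a block of $m$ cells can be conditioned so that
$\sum_wg(w)z^w=z^{o}P(z^2)$ for some integer offset $o$.  The constructions
below keep track of their offsets.  Multiplying $P$ by a power of $y$ changes
only the offset.

The polynomial $1$ fits in every $m$, by prescribing $w_L-w_R=m/2$.  The
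polynomial $1+y$ fits in $2$, by prescribing $w_L=w_R$.  Write $P\odot P'$ for
the coefficientwise product.  If $P$ and $P'$ fit in $m$, then
\begin{equation}
\label{eq:rules}
PP'\quad\text{and}\quad(P\odot P')(y^2)\quad\text{fit in }2m,
\end{equation}
the latter provided it is nonzero.  The first is~\eqref{eq:free}, and the
second is~\eqref{eq:cond} with $e$ equal to the difference of the offsets.  We
call the second operation \emph{masking}.  It doubles the spacing of the
exponents.  Taking $P'=1$ in the first shows that a polynomial fitting in $m$
fits in every larger power of two.  Put $U_a(x)=1+x+\dots+x^{a-1}$.

\begin{lemma}[Intervals and switches]
\label{lem:gadget}
Let $\lambda\ge8$ be a power of two, let $a\ge1$ and $0\le e\le a$ be
integers, and put $x=y^\lambda$.  Then $U_a(x)$ and $1+2^ex^a$ fit in
$O(\lambda a)$.
\end{lemma}

\begin{IEEEproof}
Masking a polynomial with itself shows that $1+y^{2^i}$ fits in $2^{i+1}$.  If
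$K$ and $\rho$ are powers of two, then $U_K(y^\rho)$ fits in $2\rho K$, by
induction from $U_{2K}(y^\rho)=U_K(y^\rho)(1+y^{\rho K})$.

Let $K$ be the least power of two with $K\ge a$, and write $\xi=y^{\rho/2}$.
For $\rho\ge2$, masking $U_K(\xi)$ with $\xi^{K-a}U_K(\xi)$ gives a shift of
$U_a(y^\rho)$.  For $\rho\ge4$, the identity
\[
\bigl(U_{K-a+1}(\xi)(1+\xi^K)\bigr)\odot\xi^{K-a}U_{a+1}(\xi)
=\xi^{K-a}(1+\xi^a)
\]
then gives $1+y^{\rho a}$.  For $\rho\ge8$, the identity
\[
\bigl((1+\xi)^eU_{a+1}(\xi)\bigr)\odot(1+\xi^a)=1+2^e\xi^a
\]
gives $1+2^ey^{\rho a}$.  The factor $(1+\xi)^e$ fits in $O(\rho a)$ by a
balanced product, and so does every other polynomial used.  Take
$\rho=\lambda$.
\end{IEEEproof}

Each use of~\eqref{eq:rules} doubles the block, so a binary selector would
waste a constant factor for every bit of the index.  The next lemma selects
among $D$ alternatives at once.  For a set $A$ of integers write
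$A(x)=\sum_{a\in A}x^a$.

\begin{lemma}[Arbitrary sets]
\label{lem:sets}
There is an absolute constant $c$ with the following property.  Let $D\ge2$ be
a power of two, $\ell\ge0$, $R=D^\ell$, $\lambda_\ell=8\cdot4^\ell$ and
$x=y^{\lambda_\ell}$.  For every $A\subseteq\{0,\dots,R-1\}$, the polynomial
$1+x^RA(x)$ fits in a block of at most $(cD)^{\ell+1}$ cells.
\end{lemma}

\begin{IEEEproof}
For $\ell=0$ the polynomial is $1$ or $1+y^8$.  For the inductive step put
$R'=DR$, and split $A\subseteq[0,R')$ as $\bigcup_{i<D}(iR+A_i)$ with
$A_i\subseteq[0,R)$.  Put $T_i=R'+iR\ge2R$.  The product
\[
\bigl(1+x^RA_i(x)\bigr)\bigl(1+x^{T_i-R}\bigr)
\]
consists of $1+x^{T_i}A_i(x)$ and further terms with exponents in $[R,T_i)$.
Masking with $U_R(x)(1+x^{T_i})$ removes those terms and leaves
$1+\xi^{T_i}A_i(\xi)$, where $\xi=x^2$.

Multiply these $D$ polynomials in a balanced tree.  The result is
$1+\xi^{R'}A(\xi)$ plus terms of degree at least $2R'$ in $\xi$.  Masking with
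$U_{2R'}(\xi)$ removes the latter and replaces $\xi$ by
$\xi^2=y^{\lambda_{\ell+1}}$.

If $m_\ell$ bounds the block size at stage $\ell$, then
Lemma~\ref{lem:gadget} and~\eqref{eq:rules} give
$m_{\ell+1}\le c_1D\max\{m_\ell,\lambda_\ell R'\}$ for an absolute constant
$c_1$.  The claim follows with $c=\max\{8,c_1\}$.
\end{IEEEproof}

\subsection{Arbitrary Sequences}

\begin{theorem}[Universality of censuses]
\label{thm:univ}
For every $M\ge2$ there are powers of two $\lambda=2^{O(\sqrt{\log M})}$ and
$m=M2^{O(\sqrt{\log M})}$ with the following property.  For any
$1\le M'\le M$ and any integers $\phi(0),\dots,\phi(M'-1)\in[0,M]$,
\[
\sum_{i<M'}2^{\phi(i)}y^{\lambda i}\quad\text{fits in }m.
\]
The conditions and the offset can be constructed in time $M^{1+o(1)}$.
\end{theorem}

\begin{IEEEproof}
Use Lemma~\ref{lem:sets} with $D=2^{\lceil\sqrt{\log M}\rceil}$ and the least
$\ell$ for which $R=D^\ell\ge2M$.  Both $\lambda_\ell$ and $(cD)^{\ell+1}/M$
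are $2^{O(\sqrt{\log M})}$.  Put $x=y^{\lambda_\ell}$.

Fix $j$ with $2^j\le M$, and let $\phi_j(i)$ be binary digit $j$ of $\phi(i)$.
Let $A$ contain $i$ when $\phi_j(i)=1$, and $M+i$ when $\phi_j(i)=0$.  For
$i<M'$, the coefficient of $x^{R+M+i}$ in
\[
\bigl(1+x^RA(x)\bigr)\bigl(1+2^{2^j}x^M\bigr)
\]
is $2^{2^j\phi_j(i)}$.  Masking with $x^{R+M}U_{M'}(x)$ and shifting gives
$\sum_{i<M'}2^{2^j\phi_j(i)}x^{2i}$.

Add copies of $U_{M'}(x^2)$ until the number of these polynomials is a power
of two, and mask them together in a balanced tree.  The coefficients multiply
to $2^{\phi(i)}$, while the block size and the spacing grow by a factor
$O(\log M)$.  Every step is explicit, and each node of the block receives at
most one condition, computed from the offsets of its children.
\end{IEEEproof}

\begin{corollary}[Barrier]
\label{cor:hard}
Let $\beta\ge1$.  Let $\phi,\psi$ be sequences of length $M$ and $\chi$ a
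sequence of length $2M-1$, with integer entries in $[0,M]$.
\begin{enumerate}
\item If every entry of the root census can be approximated within a factor of
two in total time $O(N^\beta)$ for all $C$, then the $(\max,+)$ convolution of
$\phi$ and $\psi$ can be computed in time $M^{\beta+o(1)}$.
\item If $k(C)$ can be approximated within a factor of two in time
$O(N^\beta)$ for all $C$, then $\max_{i,j}\{\phi(i)+\psi(j)+\chi(i+j)\}$ can be
computed in time $M^{\beta+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Put $\nu=\lceil2\log M\rceil+3$.  Apply Theorem~\ref{thm:univ}, with $2\nu M$
in place of $M$, to $\nu\phi$, $\nu\psi$ and $\nu\chi$.  The product of the
first two polynomials gives a census on $M^{1+o(1)}$ cells whose nonzero
entries are $\sum_{i+j=s}2^{\nu(\phi(i)+\psi(j))}$.  Masking with the third,
and leaving $H_0$ free, gives
\[
k(C)=\sum_{i,j}2^{\nu(\phi(i)+\psi(j)+\chi(i+j))}.
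\]
In either case, if $\mu$ is the maximum sought, the sum lies in
$[2^{\nu\mu},M^22^{\nu\mu}]$.  Since $2^\nu\ge8M^2$, a factor-two
approximation determines $\mu$.
\end{IEEEproof}

The second problem is the optimization form of the upper-bound test for
$(\max,+)$ convolution studied in~\cite{cygan}.  We know of no truly
subquadratic algorithm for either problem that predates~\cite{avw}.  An advance
of that kind was therefore a prerequisite for Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:disc}

\subsection{Limitations}

Theorem~\ref{thm:main} is truly subquadratic only up to a precision of
$N^{1/2-\varepsilon}$ bits, and Corollary~\ref{cor:exact} only for entropy up
to $N^{1-\varepsilon}$.  For all the digits of a count with $\Theta(N)$ digits,
the $\tO(N^2)$ bound of~\cite{thornton} is not improved here.
Theorem~\ref{thm:typ} assumes a uniformly random function, and on a particular
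circuit it promises only a lower bound on the count.

The results are asymptotic.  The logarithmic factors in
Lemma~\ref{lem:label} are large, and no implementation or timing is claimed.
Nothing here concerns the key-counting application of~\cite{thornton}.

\subsection{Extensions}

The exponent $1.921$ enters only through the listing of false matches, so a
faster listing procedure would improve Theorem~\ref{thm:main} directly.
Corollary~\ref{cor:hard} is a reduction and does not show that the exponent is
optimal.  The exact count appears to be a harder target.  On the second
instance in that corollary, the base-$2^\nu$ digits of $k(C)$ give the number
of pairs attaining \emph{every} value of $\phi(i)+\psi(j)+\chi(i+j)$.  A truly
subquadratic exact algorithm would have to produce this entire histogram.

\section{Conclusion}

The entropy of a Haar version space can be computed in truly subquadratic
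expected time for every coefficient set, with an error bound that holds on
every run and with up to $N^{1/2-\varepsilon}$ bits of precision.  The method
keeps the tree recursion and replaces its convolution by one that is accurate
in every entry.  Under the uniform prior a windowed recursion is much faster
still.  In the worst case a census can store an arbitrary sequence, which ties
further progress to $(\max,+)$ convolution.

\end{document}
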